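\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\de}{\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\curv}{\operatorname{curv}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\res}{\mathbin{\llcorner}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
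\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Canham--Helfrich minimizers among generalized Gauss graphs]{Canham--Helfrich minimizers among generalized Gauss graphs: existence without a priori bounds, regularity, and branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Canham--Helfrich functional is shown to attain its minimum among all closed generalized Gauss graphs of given area and volume whose first stratum is absolutely continuous. No bound is imposed on the mass, the Gaussian curvature, or the size of the support. Up to point spheres, which carry no energy, every minimizer is a multiple-valued $\cC^{1,\alpha}$ graph near each of its points and is real analytic on a dense open set. For zero spontaneous curvature, it is an embedded analytic surface or a pair of round spheres. For each positive spontaneous curvature, there is an open set of areas and volumes for which every minimizer has a branch point and the minimum is strictly below the infimum over immersed surfaces.
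\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the model of Canham \cite{Can} and Helfrich \cite{Hel}, a lipid vesicle is a closed oriented surface $M$ in $\R^3$ which minimizes
\begin{equation}\label{energy}
\cE(M)\coloneqq\int_M\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de\cH^2
\end{equation}
for given area $a$ and enclosed volume $v$. Here $H=\kappa_1+\kappa_2$ and $K=\kappa_1\kappa_2$ are the mean and Gaussian curvatures, and $H_0\in\R$ is the spontaneous curvature. The unit sphere with its outer normal has $H=2$. The integrand controls both principal curvatures exactly when
\begin{equation}\label{range}
0<\alpha_K<4\alpha_H.
\end{equation}

Most existence results restrict the topology, so that the term in $K$ plays a minor role. For the Willmore energy $\cW\coloneqq\frac14\int H^2$, see \cite{Sim,Schy}. For \eqref{energy}, axisymmetric surfaces are treated in \cite{CV}, possibly branched and bubbled spheres in \cite{MS}, and minimizing sequences of fixed genus in \cite{Eic}. Smooth embedded minimizers of bounded genus are obtained in \cite{Scha} below an energy threshold. With free topology, minimizers among oriented curvature varifolds are found in \cite{BLS} when $0<5\alpha_K<12\alpha_H$. The regularity theory for varifolds with square integrable mean curvature \cite{BZ,RuS} applies at points of density less than two.

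The work closest to ours is that of Kubin, Lussardi, and Morandotti \cite{KLM}, who extend $\cE$ to the generalized Gauss graphs of \cite{AST} and cover the whole range \eqref{range}. Their theorem on the constrained problem, \cite[Theorem~4.9]{KLM}, requires the competitors to lie in a fixed container. It also requires an a priori bound, either on the mass of the Gauss graph or on $\int K^2$. They identify the need for technical conditions as a drawback of the approach. Their minimizers are shown to be $\cC^2$-rectifiable.

In this paper we remove these conditions and describe the minimizers.
\begin{itemize}
\item Under \eqref{range}, a minimizer exists for every $H_0$ and all $a,v>0$ allowed by the isoperimetric inequality, with no container and no a priori bound (Theorem~\ref{thm_exist}). The inequality $\alpha_K<4\alpha_H$ cannot be relaxed when $H_0\neq0$. We also settle the case $\alpha_K=4\alpha_H$, $H_0\ne0$, left open in \cite[Remark~4.10]{KLM} (Proposition~\ref{endpoints}).
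\item Every minimizer has curvature in $L^p$ for some $p>2$. It is a multiple-valued $\cC^{1,1-2/p}$ graph near \emph{every} point, and is analytic on a dense open set (Theorem~\ref{thm_reg}). Nothing is assumed on its energy, density, or topology.
\item If $H_0=0$, every minimizer is smooth (Theorem~\ref{thm_zero}). If $H_0>0$, every minimizer has a branch point for an open set of pairs $(a,v)$, and there is a Lavrentiev gap with respect to immersed surfaces (Theorem~\ref{thm_gap}). Thus multiple-valued graphs cannot be avoided in Theorem~\ref{thm_reg}. We know of no earlier example in which the minimization of \eqref{energy} forces branching.
\end{itemize}

Existence rests on Theorem~\ref{structure}: the part of a closed generalized Gauss graph which the energy does not see is a finite sum of point spheres $\{x\}\times\Sp$. This is modeled on the structure theorem for Cartesian currents of finite Dirichlet energy \cite{GMS} and on the concentration of Jacobians \cite{Lio}. The statements on regularity refer to the current from which these spheres have been removed.

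For regularity, we adapt Simon's comparison method \cite{Sim} to boundary curves which wind several times. This gives a reverse H\"older inequality, and then a theorem of Hutchinson \cite{Hut,Aie} applies. For related regularity results on multiple-valued maps, see \cite{HS,Luc}.

Section~\ref{sec2} fixes the notation and lists the results that we quote. Section~\ref{sec3} contains the structure theorem, and Section~\ref{sec4} the main results.

\subsection{Interpretation and outlook}
As in \cite{KLM}, sheets may overlap and cross, and volume is counted with sign and multiplicity. Branching then has a simple cause. When $N$ coincident spheres of the preferred radius are slightly deflated, they must buckle. The lowest buckling mode of a single sphere has Laplace eigenvalue $6$. The $N$-fold cover branched at the poles has a mode with eigenvalue $(1+\frac1N)(2+\frac1N)\leq\frac{15}4$, which costs less energy.

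We do not prove that the singular set of a minimizer is finite, or that it has measure zero. The case $\alpha_K=0$ and membranes with boundary are treated only under a mass bound.

\section{Background on generalized Gauss graphs}\label{sec2}

\subsection{Rectifiable currents and Gauss graphs}
We use \cite{Fed} for currents and follow the notation of \cite{KLM}. All currents have compact support, on whose size nothing is assumed. The projections of $\R^3_x\times\R^3_y$ onto its factors are $p_1$ and $p_2$. For $E\subseteq\R^3_x$, we write $\Sigma\res E$ for $\Sigma\res p_1^{-1}(E)$. A $2$-vector splits as $\eta=\eta_0+\eta_1+\eta_2$, where $\eta_i$ has $i$ factors in $\R^3_y$. Put
\[
\varphi\coloneqq y\cdot\de x,\qquad
\varphi^*\coloneqq y_1\,\de x_2\wedge\de x_3+y_2\,\de x_3\wedge\de x_1+y_3\,\de x_1\wedge\de x_2 .
\]
Let $\Sigma=\llb G,\eta,\beta\rrb$ be an integral $2$-current in $\R^3\times\Sp$, with carrier $G$, orientation $\eta$, and multiplicity $\beta$. It is a \emph{generalized Gauss graph} if
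\begin{equation}\label{ggg}
\Sigma(g\varphi^*)=\int_Gg|\eta_0|\beta\,\de\cH^2\quad\text{and}\quad\partial\Sigma(g\varphi)=0\qquad\text{for all smooth $g$.}
\end{equation}
Let $G^*\coloneqq\{\eta_0\neq0\}$ and $\Sigma^*\coloneqq\Sigma\res G^*$. We write $\Sigma\in\curv_2^{(0,1)}$ if $\eta_1=0$ a.e.\ on $G\setminus G^*$, and $\Sigma\in\curv_2^*$ if $\Sigma=\Sigma^*$. We call $\Sigma$ \emph{closed} if $\partial\Sigma=0$.

Let $\Sigma\in\curv_2^{(0,1)}$. On $G\setminus G^*$ the tangent plane is vertical, that is, equal to $\{0\}\times y^\perp$. On $G^*$ it is the graph of a linear map $L\colon y^\perp\to y^\perp$, which we extend by $Ly=0$. Hence $\varphi$ vanishes on almost all tangent planes, and $\Sigma(g\,\de\varphi)=\partial\Sigma(g\varphi)=0$. This says that $L$ is symmetric. Let $\kappa_1,\kappa_2$ be its eigenvalues on $y^\perp$, with orthonormal eigenvectors satisfying $\tau_1\times\tau_2=y$. Then
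\begin{equation}\label{xi}
\xi\coloneqq\frac{\eta}{|\eta_0|}=(\tau_1,\kappa_1\tau_1)\wedge(\tau_2,\kappa_2\tau_2),\qquad
|\kappa_1\kappa_2|\leq|\xi|\leq1+\tfrac12|L|^2 .
\end{equation}
We set $H\coloneqq\kappa_1+\kappa_2$ and $K\coloneqq\kappa_1\kappa_2$, and denote by $L^\circ$ the trace-free part of $L$ on $y^\perp$. Thus $K=\frac14H^2-\frac12|L^\circ|^2$.

By the area formula, $V\coloneqq|\eta_0|\beta\,\cH^2\res G^*$ is an oriented integral varifold, with weight $\mu\coloneqq(p_1)_\#V$. It determines $\Sigma^*$. Two rectifiable sets have the same tangent planes almost everywhere on their intersection, which has two consequences. First, $L(x,-y)=-L(x,y)$ a.e.\ where both sides are defined, so $|L|$, $K$, and $Hy$ are functions of $x$ alone. Second, $\curv_2^*$ is closed under sums, and integrals of the form $\int f(x,y,L)\,\de V$ are additive.

A $W^{2,p}$ immersion $f$ of a compact oriented surface, with $p>2$ and unit normal $\nu$, has a \emph{Gauss graph}: the push-forward of the surface under the $W^{1,p}$ map $(f,\nu)$. This is a rectifiable current with $G=G^*$ which satisfies the first condition in \eqref{ggg}. By smooth approximation, its boundary is the image of the boundary curves whenever $(f,\nu)$ is absolutely continuous on them.

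We shall slice by spheres. Let $\Sigma\in\curv_2^{(0,1)}$ be closed and put $w\coloneqq y\times x$. For a.e.\ $r$, the current $\Gamma_r\coloneqq\partial(\Sigma\res B_r(0))$ is an integral cycle. The vertical part does not contribute to it, since $|x|$ has zero tangential gradient there. Almost everywhere on $\Gamma_r$ we have $w\ne0$, and the orientation is a positive multiple of $(w,Lw)$. By \cite[4.2.25]{Fed}, $\Gamma_r$ is a countable sum, without cancellation, of closed curves $\gamma_i$. We parametrize each of them by the arc length $s$ of its $x$-component. It is then absolutely continuous, and
\begin{equation}\label{slice}
x'=\frac w{|w|},\qquad y'=Lx',\qquad
\int_0^\infty\sum_i\int_{\gamma_i}g\,\de s\,\de r=\int g\,\frac{|w|}{|x|}\,\de V
\end{equation}
for Borel functions $g\geq0$, the last identity being the coarea formula.

\subsection{Results from the literature}
\begin{theorem}[{\cite{Sim}, \cite[Appendix]{KS}}]\label{mono}
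Let $\mu$ be the weight of an integral $2$-varifold in $\R^3$ of finite mass, with mean curvature vector $\mathbf H\in L^2(\mu)$, and let $\cW=\frac14\int|\mathbf H|^2\de\mu$. The density $\Theta$ exists everywhere, is upper semicontinuous, and is at least $1$ on $\spt\mu$. For all $x_0$ and $\rho$,
\begin{equation}\label{liyau}
\pi\Theta(x_0)+\int\Big|\frac{\mathbf H}4+\frac{(x-x_0)^\perp}{|x-x_0|^2}\Big|^2\de\mu=\frac{\cW}4,\qquad \mu(B_\rho(x_0))\leq C\cW\rho^2 .
\end{equation}
If $x_0\in\spt\mu$, then also
\begin{equation}\label{lower}
1\leq C\Big(\rho^{-2}\mu(B_\rho(x_0))+\int_{B_\rho(x_0)}|\mathbf H|^2\,\de\mu\Big).
\end{equation}
The constant $C$ is universal. The existence and upper semicontinuity of $\Theta$ also hold for varifolds in an open set.
\end{theorem}

\begin{theorem}[\cite{Hut}, with the proof corrected in \cite{Aie}]\label{hutch}
Consider an integral curvature $2$-varifold in an open subset of $\R^3$, with second fundamental form in $L^p$, $p>2$. Near each point $x_0$ of its support, it is a finite sum of graphs of $Q_i$-valued $\cC^{1,1-2/p}$ functions over planes $P_i$ through $x_0$, all of whose sheets are tangent to $P_i$ at $x_0$. In particular, $\Theta(x_0)=\sum_iQ_i$, and the tangent planes at $x$ approach the finite set $\{P_i\}$ as $x\to x_0$.
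\end{theorem}

\begin{theorem}[{Gehring's lemma, \cite[Theorem~3.22]{BB}}]\label{gehring}
Let $\mu$ be a doubling measure on a metric space, $q>1$, and $0\leq f\in L^q(\mu)$. Suppose that, for all balls $B$,
\[
\Big(\frac1{\mu(B)}\int_Bf^q\,\de\mu\Big)^{1/q}\leq\frac C{\mu(2B)}\int_{2B}f\,\de\mu .
\]
Then $f\in L^{\tilde q}_{\rm loc}(\mu)$ for some $\tilde q>q$.
\end{theorem}

\begin{theorem}[\cite{DM1,DM2}]\label{dlm}
Let $M\subset\R^3$ be a smooth embedded sphere of area $4\pi$ for which $\e\coloneqq\|L^\circ\|_{L^2(M)}$ is sufficiently small. Then a translate of $M$ has a conformal parametrization $f\colon\Sp\to\R^3$, with conformal factor $h$, such that $\|f-\mathrm{id}\|_{W^{2,2}}+\|h-1\|_{L^\infty}\leq C\e$. The constant $C$ is universal.
\end{theorem}

\section{Generalized Gauss graphs of finite Canham--Helfrich energy}\label{sec3}

For $\Sigma\in\curv_2^{(0,1)}$, the energy, area, and volume defined in \cite{KLM} are
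\begin{gather*}
\cE(\Sigma)=\int\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de V,\\
\cA(\Sigma)=\int\de V,\qquad\cV(\Sigma)=\frac13\int x\cdot y\,\de V .
\end{gather*}
If $\Sigma$ is closed, then $\int y\,\de V=0$, because constant forms are exact. So $\cV$ is invariant under translations. Let $t\coloneqq\alpha_K/(4\alpha_H)$. Then
\begin{equation}\label{convex}
\frac{\cE(\Sigma)}{4\alpha_H}=\int\Big(\frac{1-t}4H^2+\frac t2|L^\circ|^2-\frac{H_0}2H+\frac{H_0^2}4\Big)\de V .
\end{equation}
Condition \eqref{range} means $0<t<1$. In that case we put $H_*\coloneqq H_0/(1-t)$ and
\begin{equation}\label{F}
\cF(\Sigma)\coloneqq\int\Big(\frac{1-t}4(H-H_*)^2+\frac t2|L^\circ|^2\Big)\de V=\frac{\cE(\Sigma)}{4\alpha_H}+\frac{tH_0^2}{4(1-t)}\cA(\Sigma).
\end{equation}
At fixed area, $\cE$ and $\cF$ have the same minimizers. The integrand of $\cF$ lies between $C^{-1}|L|^2-C$ and $C|L|^2+C$.

The following identity is the known link with curvature varifolds, see \cite{Del96}.

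\begin{lemma}\label{firstvar}
Let $\Sigma\in\curv_2^{(0,1)}$ have no boundary in $\Omega\times\Sp$, with $\Omega$ open. Then, for every $Z\in\cC_c^\infty(\Omega\times\Sp;\R^3)$,
\begin{equation}\label{div}
\int\Big(\sum_{i=1}^2\tau_i\cdot DZ(\tau_i,L\tau_i)-H\,y\cdot Z\Big)\de V=0 .
\end{equation}
In particular, $V$ induces an integral curvature varifold in $\Omega$. Its mean curvature vector is $-Hy$, and its second fundamental form is bounded by $C|L|$.
\end{lemma}
\begin{proof}
Let $\omega=(y\times Z)\cdot\de x$. The form $\de\omega$ vanishes on vertical planes. Since $(y\times Z)\cdot\tau_2=Z\cdot\tau_1$ and $(y\times Z)\cdot\tau_1=-Z\cdot\tau_2$, formula \eqref{xi} shows that $\langle\de\omega,\xi\rangle$ is the integrand in \eqref{div}. So \eqref{div} is the identity $\Sigma(\de\omega)=0$. For fields $Z$ which are even in $y$, it is the identity defining curvature varifolds.
\end{proof}

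\begin{theorem}\label{structure}
Let $\Sigma\in\curv_2^{(0,1)}$ be closed, with $L\in L^2(V)$. Then there are finitely many points $x_i\in\R^3$ and integers $k_i$ such that
\begin{equation}\label{decomp}
\Sigma=\Sigma^*+\sum_ik_i\llb\{x_i\}\times\Sp\rrb .
\end{equation}
In particular, $\Sigma^*$ is a closed element of $\curv_2^*$, and $\int K\,\de V\in4\pi\Z$. Moreover, for all $x_0\in\R^3$ and $\rho>0$ there are $r\in(\rho,2\rho)$ and $k\in\Z$ such that
\begin{equation}\label{localGB}
\Big|\int_{B_r(x_0)}K\,\de\mu-4\pi k\Big|\leq C\Big(\frac1\rho\int_{B_{2\rho}(x_0)}|L|\,\de\mu\Big)^2 .
\end{equation}
\end{theorem}
\begin{proof}
For a Borel set $E\subseteq\R^3$, write $(p_2)_\#(\Sigma\res E)=m_E\llb\Sp\rrb$. Here $m_E\in L^1(\Sp;\Z)$ and $\|m_E\|_{L^1}\leq\M(\Sigma\res E)$.

Fix $x_0$ and consider balls centered there. For a.e.\ $r$, the total variation $|Dm_{B_r}|(\Sp)$ is at most the total length of the $y$-components of the curves of the slice. By \eqref{slice}, this is at most $C\rho^{-1}\int_{B_{2\rho}}|L|\,\de\mu$ for some $r\in(\rho,2\rho)$. Let $k\in\Z$ be a median of $m_{B_r}$. As $m_{B_r}-k$ is integer valued, the Sobolev--Poincar\'e inequality in $BV(\Sp)$ and \eqref{liyau} give
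\begin{equation}\label{median}
\|m_{B_r}-k\|_{L^1}\leq\|m_{B_r}-k\|_{L^2}^2\leq C\Big(\frac1\rho\int_{B_{2\rho}}|L|\,\de\mu\Big)^2\leq C\cW\int_{B_{2\rho}}|L|^2\,\de\mu .
\end{equation}
As $\rho\to0$, the right-hand side tends to zero and $m_{B_r}\to m_{\{x_0\}}$ in $L^1$. So $m_{\{x_0\}}$ is a constant integer, and $\Sigma\res\{x_0\}$ is an integer multiple of $\llb\{x_0\}\times\Sp\rrb$. Only finitely many of these multiples are nonzero. We subtract them, and must show that then $\Sigma=\Sigma^*$. Now, at every $x_0$, \eqref{median} holds with $k=0$ for all small $\rho$.

Fix $f\in\cC(\Sp)$ and consider the signed measure $\lambda(E)\coloneqq\int_{\Sp}fm_E\,\de\cH^2$. We claim that $\lambda\ll\mu$. Otherwise, the Besicovitch differentiation theorem provides a point $x_0$ at which, as $r\to0$,
\[
\frac{|\lambda(B_r)|}{|\lambda|(B_r)}\to1,\qquad\frac{1}{|\lambda|(B_r)}\int_{B_r}|L|^2\,\de\mu\to0,\qquad\liminf\frac{|\lambda|(B_r)}{r^3}>0 .
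\]
The third property gives radii $\rho_j\to0$ with $|\lambda|(B_{2\rho_j})\leq16|\lambda|(B_{\rho_j})$. With the corresponding $r_j$ and for large $j$, \eqref{median} yields
\[
\tfrac12|\lambda|(B_{\rho_j})\leq|\lambda(B_{r_j})|\leq C\int_{B_{2\rho_j}}|L|^2\,\de\mu=o\big(|\lambda|(B_{\rho_j})\big).
\]
This contradiction proves the claim.

By the area formula, $p_1(G\setminus G^*)$ lies in an $\cH^2$-negligible Borel set $E_0$. Then $\mu(E_0)=0$, so $\Sigma-\Sigma^*=\Sigma\res E_0$. By the claim, this current vanishes on every form $g(x)f(y)\,\mathrm{vol}_{\Sp}$. Its tangent planes are vertical, and the products $gf$ span a dense space of continuous functions. Hence it is zero, and \eqref{decomp} follows.

Finally, for the current $\Sigma^*$ we have $\int m_E\,\de\cH^2=\int_EK\,\de\mu$. So \eqref{median} implies \eqref{localGB}. Letting $\rho\to\infty$ gives $\int K\,\de V\in4\pi\Z$.
\end{proof}

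\section{Existence, regularity, and branching of minimizers}\label{sec4}

\subsection{Technical lemmas}
The first lemma is a variant of Delladio's closure and semicontinuity results, on which \cite{KLM} relies. We include the short proof.

\begin{lemma}\label{closure}
Let $\Sigma_j\in\curv_2^{(0,1)}$ be supported in a fixed compact set, with $\M(\Sigma_j)+\M(\partial\Sigma_j)+\int|L_j|^2\de V_j$ bounded. Then a subsequence converges to some $\Sigma\in\curv_2^{(0,1)}$, and the areas and volumes converge. If $0\leq t\leq1$, then $\cE(\Sigma)\leq\liminf_j\cE(\Sigma_j)$ along this subsequence.
\end{lemma}
\begin{proof}
The Federer--Fleming theorem \cite[4.2.17]{Fed} gives an integral limit $\Sigma$. The conditions $\Sigma_j\res\varphi=0$, $\Sigma_j\res\varphi^*\geq0$, and $\partial\Sigma_j\res\varphi=0$ pass to the limit, and together they imply \eqref{ggg}. Thus the measures $V_j=\Sigma_j\res\varphi^*$ converge weakly to $V$, and areas and volumes converge.

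If $\omega$ is a combination of the forms $\de x_i\wedge\de y_k$ with smooth coefficients, then $|\Sigma_j(\omega)|\leq C\|\omega\|_{L^2(V_j)}$. In the limit, $|\Sigma(\omega)|\leq C\|\omega\|_{L^2(V)}$. Therefore $\Sigma\in\curv_2^{(0,1)}$ and $L\in L^2(V)$.

For $e,e'\in\R^3$, the form $(e\cdot\de y)\wedge((y\times e')\cdot\de x)$ takes the value $e\cdot Le'$ on $\xi$. So $L_jV_j$ converges weakly to $LV$, and the same holds for $H$ and $L^\circ$. Semicontinuity follows from \eqref{convex}, since $\int|g|^2\de V$ is the supremum of $\int(2g\cdot\psi-|\psi|^2)\,\de V$ over continuous $\psi$.
\end{proof}

The next lemma replaces the part of $\Sigma$ in a ball by multiply covered discs. What matters is that the exponent on the right-hand side of \eqref{fill} is smaller than $2$.

\begin{lemma}\label{replace}
For every $\Lambda>0$ there are $\e,C>0$ with the following property. Let $\Sigma\in\curv_2^*$ be closed, with $\mu(B_{3\rho}(x_0))\leq\Lambda\rho^2$ and $\int_{B_{3\rho}(x_0)}|L|^2\de\mu\leq\e^2$. Then there are $r\in(\rho,2\rho)$ and $T\in\curv_2^*$, supported in $\overline B_r(x_0)\times\Sp$, such that $\partial T=\partial(\Sigma\res B_r(x_0))$ and
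\begin{equation}\label{fill}
\cA(T)\leq C\rho^2,\qquad\int|L_T|^2\,\de V_T\leq C\rho^2\Big(\frac1{\rho^2}\int_{B_{2\rho}(x_0)}|L|^{3/2}\,\de\mu\Big)^{4/3}.
\end{equation}
\end{lemma}
\begin{proof}
We may take $x_0=0$ and $\rho=1$. Let $\sigma\in(0,1)$. In Steps 1 and 2 the constants depend only on $\Lambda$.

\emph{Step 1: little area is almost tangent to the spheres.} Let $x^\top=x-(x\cdot y)y$, so that $|x^\top|=|w|$. Let $\chi\in\cC_c^\infty(B_3)$ be nonnegative and equal to $1$ on $B_2$. We use \eqref{div} with
\[
Z=\chi(x)\,\frac{\sigma^2x^\top}{\sigma^2+|x^\top|^2}.
\]
We have $y\cdot Z=0$ and $|D_yZ|\leq C$, while
\[
\sum_i\tau_i\cdot D_xZ\,\tau_i=\frac{2\sigma^4\chi}{(\sigma^2+|w|^2)^2}+O(\sigma).
\]
The first term is at least $\chi/2$ where $|w|\leq\sigma$. Hence
\begin{equation}\label{tangent}
V(\{|x|<2,\ |w|\leq\sigma\})\leq C(\sigma+\e).
\end{equation}

\emph{Step 2: choice of the radius.} By \eqref{slice}, \eqref{tangent}, and Chebyshev's inequality, there is $r\in(1,2)$ for which the curves of $\Gamma_r$ satisfy
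\begin{gather}
\sum_i\int_{\gamma_i}\de s\leq C,\qquad\sum_i\int_{\gamma_i}|y'|^{3/2}\,\de s\leq C\int_{B_2}|L|^{3/2}\,\de\mu,\label{good1}\\
\sum_i\int_{\gamma_i\cap\{|w|\leq\sigma\}}\frac{1+|L|}{|w|}\,\de s\leq C(\sigma+\e).\label{good2}
\end{gather}
Put $b_i\coloneqq\|y'\|_{L^{3/2}(\gamma_i)}$, so that $b_i\leq C\e$. On $\gamma_i$ we have $|w|^2=r^2-(x\cdot y)^2$ and $(x\cdot y)'=x\cdot y'$. Thus $|w|^2$ oscillates by at most $C\e$. If $\e$ is small compared with $\sigma^2$, then on each curve either $|w|\geq\sigma/2$ everywhere or $|w|\leq\sigma$ everywhere.

Suppose the second case occurs. Since $|w'|\leq1+2|L|$, \eqref{good2} gives $\int_{\gamma_i}|w'|/|w|\,\de s\leq C(\sigma+\e)$. We fix $\sigma$ so small that this is less than $1$ for $\e\leq\sigma$. Then $\log|w|$ has bounded variation on every interval where $w\ne0$, so $w$ never vanishes. Moreover, the unit vector $x'=w/|w|$ has total variation less than $1$. Thus $x'(s)\cdot x'(0)>0$ for all $s$, which is impossible on a closed curve. We conclude that $|w|\geq\sigma/2$ on every $\gamma_i$.

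\emph{Step 3: each curve is a multiple graph.} Constants may now depend on $\sigma$. Dilate so that $r=1$. Fix a curve $\gamma_i$ and rotate so that $y(0)=e_3$. Then $|y-e_3|\leq Cb_i$ on $\gamma_i$ and, for small $\e$, $|e_3\times x|\geq\sigma/8$. Consider
\[
\Psi(\zeta,z)\coloneqq\big(\sqrt{1-z^2}\,\zeta,\,z\big),\qquad\zeta\in\R^2\simeq\mathbb C,\quad|\zeta|\leq1,\quad|z|<1 .
\]
This orientation preserving diffeomorphism maps the cylinder onto the closed unit ball without its poles. Write $x=\Psi(e^{\mathrm i\theta},z)$ along the curve; here $z$ stays away from $\pm1$. By \eqref{slice}, $x'$ is $C\e$-close to $e_3\times x/|e_3\times x|$. Therefore $\theta'=x'\cdot(e_3\times x)/|e_3\times x|^2$ lies between two positive constants.

We can thus use $\theta\in\R/2\pi k_i\Z$ as the parameter, where $k_i\geq1$ is the winding number. By \eqref{good1}, $\sum_ik_i\leq C$. In particular, there are finitely many curves.

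Let $(-P,1)$ be the positive multiple of $D\Psi^Ty$ with last component $1$. Then $P\in\R^2$ is a smooth function of $(x,y)$ which vanishes for $y=e_3$. So $\|P\|_{W^{1,3/2}}\leq Cb_i$ along the curve. The relation $x'\cdot y=0$ becomes $\partial_\theta z=P\cdot\mathrm ie^{\mathrm i\theta}$. Hence
\[
\|z-z(0)\|_{W^{2,3/2}}+\|P\cdot e^{\mathrm i\theta}\|_{W^{1,3/2}}\leq Cb_i .
\]

\emph{Step 4: filling.} On a circle, $W^{2,3/2}\times W^{1,3/2}$ embeds in $W^{8/5,5/2}\times W^{3/5,5/2}$. The latter is the space of Cauchy data of $W^{2,5/2}$ functions. So, on the $k_i$-fold cover of the annulus $\{\frac12\leq|\zeta|\leq1\}$, there is a function $u$ such that
\[
u=z\ \text{ and }\ Du=P\ \text{ on }|\zeta|=1,\qquad u\equiv z(0)\ \text{ near }|\zeta|=\tfrac12,
\]
and $\|u-z(0)\|_{W^{2,5/2}}\leq Cb_i$. The constant is uniform because $k_i\leq C$. In particular, $\|u-z(0)\|_{\cC^1}\leq C\e$.

Let $T_i$ be the Gauss graph of the immersion $\Psi(\zeta,u(\zeta))$, plus $k_i$ times the Gauss graph of the flat disc $\Psi(\{|\zeta|\leq\frac12\}\times\{z(0)\})$ with normal $e_3$. The inner boundaries cancel. On the outer boundary the normal is a positive multiple of $D\Psi^{-T}(-P,1)$, so it equals $y$. Thus $\partial T_i=\llb\gamma_i\rrb$, and $\cA(T_i)\leq Ck_i$.

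Since $\Psi$ is linear in $\zeta$, the curvature of the immersion is bounded by $C(|Du|+|D^2u|)$. Hence $\int|L_{T_i}|^2\,\de V_{T_i}\leq Cb_i^2$. We undo the rotations and the dilation and set $T\coloneqq\sum_iT_i$. Now \eqref{fill} follows from \eqref{good1} and $\sum_ib_i^2\leq(\sum_ib_i^{3/2})^{4/3}$.
\end{proof}

R\"oger and Sch\"atzle \cite{RoS} used Theorem~\ref{dlm} to bound the isoperimetric deficit by a multiple of the Willmore deficit. We need the asymptotically optimal constants.

\begin{lemma}\label{deficit}
Let $M$ and $\e$ be as in Theorem~\ref{dlm}. Orient $M$ by the outer normal, and let $\frac{4\pi}3-\delta$ be the enclosed volume. Then $\|H-2\|_{L^2(M)}\leq C\e$ and, for every $c\in\R$,
\[
\frac14\int_M(H-c)^2\,\de\cH^2\geq4\delta-C\e^3,\qquad\frac12\int_M|L^\circ|^2\,\de\cH^2\geq6\delta-C\e^3 .
\]
\end{lemma}
\begin{proof}
Write $f(\omega)=\omega+\phi(\omega)$ and $u\coloneqq\phi\cdot\omega$. Norms, derivatives, and integrals below refer to the round sphere. The corresponding $L^2$ norms on $M$ differ by a factor $1+O(\e)$. We have $\|\phi\|_{W^{1,6}}\leq C\|\phi\|_{W^{2,2}}\leq C\e$.

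The unit sphere is critical for $\cA-2\cV$, with second variation $\int(|\nabla u|^2-2u^2)$. The volume is a cubic polynomial in $\phi$. The area integrand is smooth near $\nabla\phi=0$ and grows quadratically. So the Taylor remainder is bounded by $C\int(|\phi|+|\nabla\phi|)^3$, and
\begin{equation}\label{q}
4\delta=\int(|\nabla u|^2-2u^2)+O(\e^3)\leq q+C\e^3,\qquad q\coloneqq\int(|\nabla\tilde u|^2-2\tilde u^2).
\end{equation}
Here $\tilde u$ is the projection of $u$ onto the eigenspaces of $-\Delta$ with eigenvalue at least $6$.

Let $h^\circ$ be the trace-free second fundamental form of $f$. Both $H$ and $h^\circ$ are affine in $\nabla^2\phi$, with coefficients that are smooth functions of $\de f$. By Theorem~\ref{dlm}, $\de f$ stays in a compact set of injective maps. Linearizing at the sphere gives
\[
H-2=-(\Delta u+2u)+R_1,\qquad h^\circ=-(\nabla^2u)^\circ+R_2,
\]
with $|R_i|\leq C|\nabla\phi|(|\nabla\phi|+|\nabla^2\phi|)$. Thus $\|R_i\|_{L^{3/2}}\leq C\e^2$. As $\nabla\phi$ is bounded, we also get $\|H-2\|_{L^2}\leq C\e$.

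For the first inequality it suffices to let $c$ be the mean of $H$ on $M$, so that $\|H-c\|_{L^2}\leq C\e$. We test the equation for $H$ with $\tilde u$. Since $\int\tilde u=0$, $\|\tilde u\|_{L^3}\leq C\e$, and $\|\tilde u\|_{L^2}^2\leq q/4$, we find
\[
q\leq\|H-c\|_{L^2}\sqrt{q/4}+C\e^3,\qquad\text{hence}\qquad q\leq\tfrac14\|H-c\|_{L^2}^2+C\e^3 .
\]

For the second inequality, let $\psi\coloneqq(-\Delta)^{-1}\tilde u$, so that $\|\nabla^2\psi\|_{L^3}\leq C\e$. Bochner's formula reads
\begin{equation}\label{bochner}
\int(\nabla^2u)^\circ:(\nabla^2\psi)^\circ=\frac12\int(\Delta u+2u)\,\Delta\psi .
\end{equation}
The right-hand side equals $q/2$. The same formula gives $\|(\nabla^2\psi)^\circ\|_{L^2}^2\leq q/12$. Testing the equation for $h^\circ$ with $(\nabla^2\psi)^\circ$, we get $q/2\leq\|h^\circ\|_{L^2}\sqrt{q/12}+C\e^3$, and hence $q\leq\e^2/3+C\e^3$. Both claims now follow from \eqref{q}.
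\end{proof}

\subsection{Minimization problems}
Let $a,v>0$ satisfy
\begin{equation}\label{iso}
36\pi v^2\leq a^3,
\end{equation}
and define
\[
\cX_{a,v}\coloneqq\big\{\Sigma\in\curv_2^{(0,1)}:\ \partial\Sigma=0,\ \cA(\Sigma)=a,\ \cV(\Sigma)=v\big\}.
\]
This class contains a sum of at most two round spheres. Indeed, let $4\pi R^2=a$ and take the signed radii $R\cos\theta$ and $R\sin\theta$, where a negative radius means inward orientation. As $\theta$ runs through $(-\frac\pi4,0]$, the volume takes every value in $(0,\frac{4\pi}3R^3]$.

\begin{theorem}\label{thm_exist}
Assume \eqref{range} and \eqref{iso}, and let $H_0\in\R$. The problem
\begin{equation}\label{problem}
\min\{\cE(\Sigma):\Sigma\in\cX_{a,v}\}
\end{equation}
has a solution in $\curv_2^*$. Every solution $\Sigma$ has the form \eqref{decomp}, and $\Sigma^*$ is again a solution. The same holds under the additional constraint $\spt\Sigma\subseteq A\times\Sp$, for any compact set $A$ which admits a competitor of finite energy.
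\end{theorem}
\begin{proof}
Let $\Sigma_j$ be a minimizing sequence. By \eqref{F}, $\int|L_j|^2\de V_j$ is bounded. By Theorem~\ref{structure}, $\Sigma_j^*$ is a competitor with the same energy, so we may assume $\Sigma_j=\Sigma_j^*$. Then \eqref{xi} gives $\M(\Sigma_j)\leq a+\frac12\int|L_j|^2\de V_j\leq C$.

If there is no container, we next bound the supports. By \eqref{lower}, a family of disjoint unit balls centered on $\spt\mu_j$ has at most $n$ members, with $n$ independent of $j$. So $\spt\mu_j$ is covered by $n$ open balls of radius $3$. Each connected component of their union has diameter at most $6n$, and the part of $\Sigma_j$ over it is closed. We translate all these parts into $B_{6n}(0)$ and add them. Energy, area, and volume are unchanged.

Lemma~\ref{closure} now gives a solution. The remaining assertions follow from Theorem~\ref{structure}.
\end{proof}

\begin{remark}
The class $\cX^{(0,1)}_{A,c;a,v}$ of \cite{KLM} consists of those $\Sigma\in\cX_{a,v}$ with $\spt\Sigma\subseteq A\times\Sp$ and $\M(\Sigma)\leq c$. If $A$ contains a large enough ball and $c$ is large enough, this class contains a solution of \eqref{problem}. Its minimizers then solve \eqref{problem}, and the theorems below apply to them.
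\end{remark}

We now turn to the limits of the range \eqref{range}.

\begin{proposition}\label{endpoints}
Let $\alpha_H>0$.
\begin{itemize}
\item[(i)] Let $36\pi v^2<a^3$. If $\alpha_K>4\alpha_H$, or if $\alpha_K=4\alpha_H$ and $H_0\neq0$, then $\inf_{\cX_{a,v}}\cE=-\infty$.
\item[(ii)] Let $0\leq\alpha_K\leq4\alpha_H$, $H_0\in\R$, $c>0$, and let $A$ be compact. Then $\cE$ has a minimizer among the $\Sigma\in\curv_2^{(0,1)}$ with $\spt\Sigma\subseteq A\times\Sp$ and $\M(\Sigma)+\M(\partial\Sigma)\leq c$. It also has one in $\cX^{(0,1)}_{A,c;a,v}$, if this class is not empty.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Fix $b>0$ with $36\pi v^2<(a-4\pi b)^3$. Take $n$ spheres of radius $\sqrt{b/n}$, oriented so that $H_0H\geq0$. Their total area is $4\pi b$, and their total volume tends to zero. Their contribution to \eqref{convex} is
\[
4\pi(1-t)n-4\pi|H_0|\sqrt{bn}+\pi bH_0^2\longrightarrow-\infty .
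\]
For large $n$, the remaining area and volume are realized by two more spheres, whose energy is bounded.

(ii) By \eqref{xi}, $\int|K|\,\de V\leq c$. An upper bound on $\cE$ therefore bounds $\int H^2\de V$, and hence $\int|L|^2\de V=\int(H^2-2K)\,\de V$. Lemma~\ref{closure} applies to a minimizing sequence.
\end{proof}

\subsection{Regularity of minimizers}
From now on we assume \eqref{range}. By a \emph{minimizer} we mean a solution of \eqref{problem}, without container, whose point spheres have been removed. Thus $\Sigma=\Sigma^*$ and $\spt\Sigma=\spt V$.

\begin{theorem}\label{thm_reg}
Every minimizer $\Sigma$ has the following properties.
\begin{itemize}
\item[(i)] $L\in L^p(V)$ for some $p>2$.
\item[(ii)] Near each $(x_0,y_0)\in\spt\Sigma$, the varifold $V$ is the graph of a $Q$-valued $\cC^{1,1-2/p}$ function over $x_0+y_0^\perp$, oriented by the normal close to $y_0$. The integers $Q=Q(x_0,y_0)$ satisfy $\sum_yQ(x_0,y)=\Theta(x_0)\leq\cW/(4\pi)$.
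\item[(iii)] There is a dense, relatively open subset of $\spt\Sigma$, containing $\{Q=1\}$, near each point of which $\Sigma$ is an integer multiple of the Gauss graph of a real analytic surface.
\end{itemize}
\end{theorem}
\begin{proof}
Constants may depend on $\Sigma$. By \eqref{liyau}, $\int_{B_\rho(x_0)}|L|^2\de\mu\to0$ as $\rho\to0$, uniformly in $x_0$. By \eqref{liyau} and \eqref{lower}, $\mu(B_\rho(x_0))$ is then comparable to $\rho^2$ for $x_0\in\spt\mu$ and small $\rho$. We claim that, for all such balls,
\begin{equation}\label{RH}
\frac1{\rho^2}\int_{B_\rho}|L|^2\,\de\mu\leq C+C\Big(\frac1{\rho^2}\int_{B_{2\rho}}|L|^{3/2}\,\de\mu\Big)^{4/3}.
\end{equation}
The first variations of area and volume along $X\in\cC_c^\infty(\R^3;\R^3)$ are
\[
\delta\cA(X)=\int Hy\cdot X\,\de V,\qquad\delta\cV(X)=\int y\cdot X\,\de V .
\]
We have $\delta\cV\neq0$, since $v\neq0$.

\emph{Step 1: proof of \eqref{RH} when $\delta\cA=\lambda\,\delta\cV$ for some $\lambda\in\R$.} As $Hy$ is a function of $x$, we get $|H|\leq|\lambda|$ a.e. For small $\rho$, the integer $k$ in \eqref{localGB} is zero, because both $\int_{B_r}|K|\,\de\mu$ and the right-hand side are uniformly small. Since $|L|^2=H^2-2K$,
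\[
\int_{B_r}|L|^2\,\de\mu\leq C\rho^2+C\Big(\frac1\rho\int_{B_{2\rho}}|L|\,\de\mu\Big)^2 .
\]
H\"older's inequality gives \eqref{RH}.

\emph{Step 2: proof of \eqref{RH} in the other case.} Fix $X_1,X_2$ such that the vectors $(\delta\cA(X_i),\delta\cV(X_i))$ are independent. For small $s\in\R^2$, the diffeomorphism $\Phi_s=\mathrm{id}+s_1X_1+s_2X_2$ acts on closed elements of $\curv_2^*$ through its lift
\[
(x,y)\mapsto\big(\Phi_s(x),\,D\Phi_s^{-T}y/|D\Phi_s^{-T}y|\big).
\]
The area and volume of the image of $\Sigma$ are
\[
F(s)=\int\Big(|(\cof D\Phi_s)y|,\ \tfrac13\Phi_s\cdot(\cof D\Phi_s)y\Big)\de V,
\]
and $DF(0)$ is invertible. Under this action, $L$ changes pointwise by at most $C|s|(1+|L|)$.

Take $r$ and $T$ from Lemma~\ref{replace}. Then $\widetilde\Sigma\coloneqq\Sigma\res(\R^3\setminus B_r)+T$ is a closed element of $\curv_2^*$. Its varifold differs from $V$ by at most $C\rho^2$ in total variation. So the corresponding map $\widetilde F$ satisfies $\|\widetilde F-F\|_{\cC^1}\leq C\rho^2$ on a fixed neighborhood of $0$. For small $\rho$, the inverse function theorem gives $s$ with $|s|\leq C\rho^2$ and $\widetilde F(s)=(a,v)$.

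The image of $\widetilde\Sigma$ under $\Phi_s$ is a competitor. By \eqref{fill}, the curvature of $\widetilde\Sigma$ is bounded in $L^2$ uniformly in $x_0$ and $\rho$. Minimality therefore gives $\cF(\Sigma)\leq\cF(\widetilde\Sigma)+C\rho^2$, that is,
\[
\cF(\Sigma\res B_r)\leq\cF(T)+C\rho^2 .
\]
Together with \eqref{fill} and the bounds on the integrand of $\cF$, this proves \eqref{RH}.

\emph{Step 3: proof of (i) and (ii).} The measure $\mu$ is doubling on the compact set $\spt\mu$. By \eqref{RH}, the function $f=(1+|L|)^{3/2}$ satisfies the hypothesis of Theorem~\ref{gehring} with $q=4/3$ on small balls. On the other balls the hypothesis holds with a larger constant, since $f\geq1$ and $f\in L^q(\mu)$. This proves (i).

By Lemma~\ref{firstvar} and Theorem~\ref{hutch}, the fiber of $\spt\Sigma$ over $x_0$ is finite. Let $U\subset\Sp$ be a small disc centered at $y_0$ whose closure contains no other point of the fiber. For small $r$, the set $B_r(x_0)\times\partial U$ does not meet $\spt\Sigma$. So the restriction $\Sigma_0$ of $\Sigma$ to $B_r(x_0)\times U$ has no boundary in $B_r(x_0)\times\Sp$.

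We apply Lemma~\ref{firstvar} and Theorem~\ref{hutch} to $\Sigma_0$. The only plane that can occur is $x_0+y_0^\perp$. This gives the graph in (ii), with $Q(x_0,y_0)$ equal to the density of $\Sigma_0$ at $x_0$. Summing over the fiber gives $\Theta(x_0)$, which is bounded by \eqref{liyau}.

\emph{Step 4: proof of (iii).} The density of $\Sigma_0$ at $x$ is $\sum_{y\in U}Q(x,y)$. It is integer valued and upper semicontinuous, hence at most $Q(x_0,y_0)$ near $x_0$. So $Q$ is upper semicontinuous on $\spt\Sigma$. The set where $Q$ is locally constant is therefore open and contains $\{Q=1\}$. It is dense, since it contains every point at which $Q$ attains its minimum over an open set.

At a point of this set, $\Sigma_0$ has constant density $Q$ on its support, for small $r$. Allard's theorem \cite{All} states that a varifold of density at least one with mean curvature in $L^p$, $p>2$, is a $\cC^{1,1-2/p}$ graph near each point of density one. We apply it to the varifold of $\Sigma_0$ divided by $Q$. Locally, $\Sigma_0$ is thus $Q$ times the Gauss graph of a function $u$. Since $H\in L^p$, we have $u\in W^{2,p}$. It remains to show that $u$ is analytic.

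Write $H=-a^{ij}(Du)D_{ij}u$, where $(a^{ij})$ is analytic and positive definite. If $H$ is constant, then $u$ is analytic. Otherwise the variations of area and volume under $u\mapsto u+\phi$, $\phi\in\cC_c^\infty$, are independent. These perturbations leave $\int K\,\de V$ unchanged, since it varies continuously in $4\pi\Z$. With $h\coloneqq(H-H_0)\sqrt{1+|Du|^2}$, the Lagrange multiplier rule gives
\begin{equation}\label{EL}
\int h\,D_i(a^{ij}D_j\phi)=\int(b\cdot D\phi+\lambda\phi).
\end{equation}
Here $\lambda$ is a constant, and $b$ is a polynomial of degree two in $D^2u$ whose coefficients are analytic in $Du$.

Suppose that $u\in W^{2,q}_{\rm loc}$ with $q>2$. Let $\chi$ be a cut-off function in a small disc. Then $\chi h$ satisfies an equation like \eqref{EL}, with $b$ and $\lambda$ replaced by functions in $L^{q/2}$, for all $\phi\in W^{2,q}$. As the $a^{ij}$ are continuous, this divergence form equation has a weak solution $\tilde h\in W^{1,q/2}_0$. Moreover, $\phi\mapsto D_i(a^{ij}D_j\phi)$ maps $W^{2,q}\cap W_0^{1,q}$ onto $L^q$, because $a^{ij}\in W^{1,q}$. Hence $\chi h=\tilde h$, and $H\in W^{1,q/2}_{\rm loc}$.

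If $q<4$, the Sobolev embedding and the equation for $u$ give $u\in W^{2,\tilde q}_{\rm loc}$, where $\frac12-\frac1{\tilde q}=2(\frac12-\frac1q)$. If $q=4$, they give every finite $\tilde q$. After finitely many steps $q>4$, so $H$ is H\"older continuous and $u\in\cC^{2,\alpha}$. Schauder estimates, applied in turn to \eqref{EL} and to the equation for $u$, show that $u$ is smooth. As a smooth solution of an analytic elliptic equation, $u$ is analytic \cite{Mor}.
\end{proof}

Without spontaneous curvature, no singularity occurs.

\begin{theorem}\label{thm_zero}
Let $H_0=0$. Every minimizer is either the Gauss graph of a closed, connected, embedded, real analytic surface with $\cW<8\pi$, or the sum of the Gauss graphs of two oriented round spheres.
\end{theorem}
\begin{proof}
By Theorem~\ref{structure}, $\int K\,\de V=4\pi d$ with $d\in\Z$. We have
\[
\cF=\cW-4\pi td,\qquad\cW-4\pi d=\frac12\int|L^\circ|^2\,\de V\geq0 .
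\]

Suppose $d\leq1$. By \cite{Schy}, there is a smooth embedded sphere $M$ with area $a$, volume $v$, and $\cW(M)<8\pi$. Minimality gives $\cW(\Sigma)\leq\cW(M)<8\pi$. By Theorem~\ref{thm_reg}, $\Theta\equiv1$ on $\spt\mu$, and $\Sigma$ is the Gauss graph of an embedded analytic surface. This surface is connected, since each component contributes at least $4\pi$ to $\cW$.

Suppose $d\geq2$. Then $\cF\geq4\pi d(1-t)\geq8\pi(1-t)$. The competitor made of at most two spheres has $\cF\leq8\pi(1-t)$. So $d=2$, $L^\circ=0$, and $\cW=8\pi$. If $\Theta\equiv1$ on $\spt\mu$, the surface is smooth and umbilical, and consists of two round spheres.

Otherwise we may assume $\Theta(0)=2$. The integral in \eqref{liyau} then vanishes, so both principal curvatures equal $\kappa\coloneqq2x\cdot y/|x|^2$. The map $\Pi(x,y)\coloneqq(\kappa,\,y-\kappa x)$ is smooth for $x\neq0$, and its derivative along $(\tau,\kappa\tau)$ vanishes for every $\tau\perp y$. Thus $\Sigma\res(g\circ\Pi)$ has no boundary in $\{x\neq0\}$ for smooth bounded $g$. By bounded pointwise limits, the same holds for bounded Borel $g$. There is no boundary over $x=0$ either: a cut-off at scale $\rho$ produces an error of at most $C\rho^{-1}\int_{B_\rho}(1+|L|)\,\de\mu$, which tends to zero.

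For each Borel set $E$, the current $\Sigma\res\Pi^{-1}(E)$ is therefore closed. By \eqref{liyau}, it is zero or has $\cW\geq4\pi$. So $\Pi$ takes at most two values, up to a $V$-null set. Each level set of $\Pi$ lies in the Gauss graph of a round sphere or of a plane. By the constancy theorem, each part of $\Sigma$ is a multiple of such a graph. Planes are excluded since the support is compact, and $\cW=8\pi$ leaves two spheres, counted with multiplicity.
\end{proof}

\subsection{Branched minimizers}
A point of $\spt\Sigma$ is a \emph{branch point} if it has no neighborhood in which $\Sigma$ is a finite sum of Gauss graphs of single-valued $W^{2,p}$ functions, $p>2$. Let $\cX^{\rm imm}_{a,v}\subseteq\cX_{a,v}$ consist of the Gauss graphs of $W^{2,p}$ immersions, $p>2$, of closed oriented surfaces. The genus and the number of components are arbitrary.

\begin{theorem}\label{thm_gap}
Let $H_0>0$, let $N\geq2$ be an integer, and put $\ell\coloneqq(1+\frac1N)(2+\frac1N)$. For $\delta,R>0$ with $|RH_*-2|<\delta$, let
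\[
a=4\pi NR^2,\qquad v=\Big(\frac{4\pi N}3-\delta\Big)R^3 .
\]
Then, as $\delta\to0$ and uniformly in $R$,
\begin{equation}\label{gap}
\min_{\cX_{a,v}}\cF\leq(\ell-2+2t+o(1))\,\delta,\qquad\inf_{\cX^{\rm imm}_{a,v}}\cF\geq(4+2t-o(1))\,\delta .
\end{equation}
Consequently, on a nonempty open set of pairs $(a,v)$ we have $\min_{\cX_{a,v}}\cE<\inf_{\cX^{\rm imm}_{a,v}}\cE$, and every minimizer has a branch point.
\end{theorem}
\begin{proof}
After a dilation we may assume $R=1$ and $|H_*-2|<\delta$.

\emph{Step 1: the upper bound.} Consider the $N$-fold cover of $\Sp$ branched at the poles, with colatitude $\vartheta$ and longitude $\theta\in\R/2\pi N\Z$. Let $\omega$ be its projection to $\Sp$, and put
\[
u\coloneqq(\sin\vartheta)^{1+1/N}\cos\big((1+\tfrac1N)\theta\big),\qquad I\coloneqq\int u^2 .
\]
The function $u$ is the restriction of the harmonic function $\operatorname{Re}(x_1+\mathrm ix_2)^{1+1/N}$, the classical model of a branch point. So $-\Delta u=\ell u$ away from the poles, and $\int u=0$. Both $u$ and $\nabla u$ are bounded, and $|\nabla^2u|\leq C(\sin\vartheta)^{1/N-1}\in L^2$.

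When we integrate by parts, the boundary terms on the circles $\{\sin\vartheta=\varrho\}$ are $O(\varrho^{2/N})$. Hence $\int|\nabla u|^2=\ell I$ and, as in \eqref{bochner}, $\int|(\nabla^2u)^\circ|^2=\frac12\ell(\ell-2)I$.

For small $s>0$, the map $(1+su)\omega$ is an immersion away from the poles, with curvature in $L^2$. Its Gauss graph has finite mass by \eqref{xi}. The circles above lift to curves of length $O(\varrho^{1/N})$ in $\R^3\times\Sp$, so the Gauss graph is a closed element of $\curv_2^*$. Its area and volume are
\[
4\pi N+s^2\big(1+\tfrac\ell2\big)I+O(s^3)\qquad\text{and}\qquad\frac{4\pi N}3+s^2I+O(s^3).
\]
We dilate by a factor $1+O(s^2)$ to restore the area $4\pi N$. The volume becomes $\frac{4\pi N}3-\delta(s)$, where $\delta(s)$ is continuous and
\[
\delta(s)=\tfrac14(\ell-2)Is^2+O(s^3).
\]
Since $\ell>2$, every small $\delta$ equals $\delta(s)$ for some small $s$. Up to errors bounded by $Cs^2(1+|\nabla^2u|)$, we have $H-H_*=s(\ell-2)u$ and $|L^\circ|=s|(\nabla^2u)^\circ|$. Therefore
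\[
\cF=\tfrac14\big((1-t)(\ell-2)^2+t\ell(\ell-2)\big)Is^2+O(s^3)=(\ell-2+2t)\,\delta+O(\delta^{3/2}).
\]

\emph{Step 2: the lower bound.} Smooth immersions are dense in $W^{2,p}$, and the conditions on $(R,\delta)$ are open. So it suffices to consider a smooth immersed surface $M$, and we may assume $\cF(M)\leq6\delta$.

Let $M_i$ be a component, with genus $g_i$ and area $4\pi r_i^2$, and let $\e_i\coloneqq\|L^\circ\|_{L^2(M_i)}$. Then $\e_i^2\leq12\delta/t$. By the Gauss--Bonnet theorem, $\cW(M_i)=4\pi(1-g_i)+\frac12\e_i^2$. By \eqref{liyau}, $\cW(M_i)\geq4\pi$, so $g_i=0$ and $\cW(M_i)=4\pi+O(\delta)$. Again by \eqref{liyau}, $M_i$ is embedded.

Since $\|H-H_*\|_{L^2(M_i)}=O(\delta^{1/2})$, comparing the $L^2$ norms of $H$ and $H_*$ gives $r_i=1+O(\delta^{1/2})$. So there are exactly $N$ components. By Lemma~\ref{deficit}, the mean curvature for the outer normal is close to $2$ in $L^2$, so each $M_i$ is oriented outwards.

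Write the volume of $M_i$ as $r_i^3(\frac{4\pi}3-\delta_i)$, with $\delta_i\geq0$. From $\sum_ir_i^2=N$ we get $\sum_ir_i^3\geq N$, and hence
\[
\delta\leq\sum_ir_i^3\delta_i\leq(1+o(1))\sum_i\delta_i .
\]
We apply Lemma~\ref{deficit} to $M_i/r_i$ with $c=r_iH_*$ and obtain
\[
\cF(M)\geq\big(4(1-t)+6t\big)\sum_i\delta_i-C\delta^{3/2}\geq(4+2t-o(1))\,\delta .
\]
This proves \eqref{gap}. Since $\ell<6$, the gap follows for all small $\delta$. The corresponding pairs $(a,v)$ form an open set.

\emph{Step 3: existence of a branch point.} Suppose that a minimizer $\Sigma$ has no branch point. Locally it is a finite sum of single-valued sheets. Each sheet can be varied separately, so it is analytic by Step 4 of the proof of Theorem~\ref{thm_reg}.

Two analytic sheets which agree on a set of positive area agree on their common connected domain. Hence the germs of the sheets, and their multiplicities, do not depend on the local decomposition. These germs form an oriented analytic surface on which the multiplicity is locally constant. The surface is compact, because $\spt\Sigma$ is compact and has locally finitely many sheets. Repeating each component according to its multiplicity, we obtain $\Sigma\in\cX^{\rm imm}_{a,v}$. This contradicts the gap.
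\end{proof}

\end{document}
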